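# Integer-valued autoregressive processes with marginal and innovation distributions in the same family

Claude

*Autonomous unpublished manuscript*

## Abstract

An INAR(1) process can be built by choosing its marginal and innovation distributions and solving for the thinning operator. Guerrero, Barreto-Souza and Ombao did this within the Poisson and geometric families, where every autocorrelation in $(0,1)$ is available. We determine which power series families contain a marginal with this property. They are exactly those for which the overdispersion coefficient $(\sigma^2-\mu)/\mu^2$, as a power series in the parameter, has coefficients satisfying $0\le c_{n+1}\le Mc_n$ for some $M$. The valid parameter values form an interval, whose endpoint we locate within a universal factor. When the index of dispersion is a mixture of geometric indices, every parameter value is valid. This gives Poisson–inverse Gaussian, Poisson–Tweedie and generalized Poisson processes whose innovations stay in the marginal family. None of them is time-reversible, which disproves a conjecture of the same authors.

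## 1 Introduction

The INteger-valued AutoRegressive (INAR) process [1, 2] describes a count as the offspring of the previous count plus an independent innovation. Its original version uses binomial thinning [3]. Many other operators have since been introduced to accommodate overdispersion; see [4].

Usually the operator is fixed first, and the marginal or the innovation distribution is derived from the other. This approach gives processes with self-decomposable marginals [3, 5, 6], mixed Poisson marginals [7] and Bernoulli–geometric marginals [8, 9]. The innovations then typically leave the family of the marginal. The construction in [10] keeps both in one convolution family, but its operator is in general not a sum of independent counting variables.

Guerrero, Barreto-Souza and Ombao [11] proposed to prescribe both distributions and deduce the operator. They take both from one family, Poisson or geometric, and give the innovation the smaller mean. The negative binomial family behaves in the same way [9, 12]. All these operators have linear fractional generating functions, a class studied in [9, 13]. It is conjectured in [11] that processes built in this way are time-reversible.

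The method produces a process only when a certain implicitly defined function is a probability generating function (pgf). This amounts to infinitely many nonlinear inequalities. We know of no criterion for them, and of no power series family beyond those above for which they have been verified.

Our goal is to find the families in which the method works as it does in [11], that is, for every autocorrelation. We obtain the following results.

1. A necessary and sufficient condition for a power series family to contain such a marginal, together with two-sided bounds for the range of valid parameters (Theorem 3.4).
2. A class of families, containing the three known ones, in which all parameters are valid (Theorem 3.5).
3. Counterexamples to the reversibility conjecture (Section 5).

Section 2 formulates the problem and Section 3 presents the existence results. Section 4 applies them to standard count distributions. Time-reversibility is treated in Section 5. The longer proofs are in Appendix A.

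## 2 INAR processes within a power series family

An INAR(1) process satisfies

$$X_t=\sum_{i=1}^{X_{t-1}}G_{t,i}+\varepsilon_t,$$

where the $G_{t,i}$ are copies of a count variable $G$, the $\varepsilon_t$ are copies of a count variable $\varepsilon$, and all are independent of each other and of $X_0$. Write $\Psi_Y$ for the pgf of $Y$. The distribution of $X$ is stationary if and only if

$$\Psi_X(s)=\Psi_X(\Psi_G(s))\,\Psi_\varepsilon(s). \tag{1}$$

Let $A(z)=\sum_{n\ge0}a_nz^n$ have nonnegative coefficients, with $a_0=1$, $a_1>0$ and radius of convergence $R\in(0,\infty]$. The associated power series family consists of the distributions

$$\mathrm{PS}(\theta):\qquad P(X=n)=\frac{a_n\theta^n}{A(\theta)},\qquad 0<\theta<R.$$

Put $K=\log A$. The mean and variance are $\mu(\theta)=\theta K'(\theta)$ and $\sigma^2(\theta)=\theta\mu'(\theta)=\mu(\theta)+\theta^2K''(\theta)$.

Take $X\sim\mathrm{PS}(\theta)$ and $\varepsilon\sim\mathrm{PS}(\rho\theta)$, with $0<\rho<1$. Then Eq. (1) says that $\Psi_G$ must be the solution $F=F_{\theta,\rho}$ of

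$$K(\theta F(s))=K(\theta s)+K(\rho\theta)-K(\rho\theta s). \tag{2}$$

Since $\mu$ is increasing, the right side increases from $K(\rho\theta)$ to $K(\theta)$ on $[0,1]$. Also $K'>0$ on $[0,R)$. Hence $F$ is well defined and analytic at every point of $[0,1]$, with $F(0)=\rho$ and $F(1)=1$. By the implicit function theorem, its Taylor coefficients $f_n$ at zero are smooth functions of $(\theta,\rho)\in(0,R)\times[0,1)$.

We shall use Pringsheim's theorem: a power series whose coefficients are eventually nonnegative is singular at the positive point of its circle of convergence.

**Lemma 2.1.** *The function $F$ is a pgf if and only if $f_n\ge0$ for all $n$.*

*Proof.* If all $f_n\ge0$, Pringsheim's theorem shows that the radius of convergence exceeds one. Thus $\sum f_n=F(1)=1$. The converse is clear. ∎

When $F$ is a pgf, the stationary process has autocorrelation function $\alpha^h$, where

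$$\alpha=F'(1)=1-\frac{\mu(\rho\theta)}{\mu(\theta)}.$$

As $\rho$ decreases from $1$ to $0$, $\alpha$ increases from $0$ to $1$.

**Definition 2.2.** A value $\theta\in(0,R)$ is *admissible* if $F_{\theta,\rho}$ is a pgf for every $\rho\in(0,1)$. Equivalently, for every $\alpha\in(0,1)$ there is a stationary INAR(1) process with marginal $\mathrm{PS}(\theta)$, innovations in the same family and lag-one autocorrelation $\alpha$.

**Example 2.3.** For the Poisson family, $A(z)=e^z$ and $F(s)=\rho+(1-\rho)s$, which is binomial thinning. For the negative binomial family, $A(z)=(1-z)^{-r}$ and

$$F(s)=\rho+\frac{(1-\rho)(1-\rho\theta)s}{1-\rho\theta s},$$

which is the operator of [11]. In both families every $\theta$ is admissible.

Our criteria use the function $B$ defined by

$$K'(z)=\frac{a_1}{1-B(z)},\qquad B(z)=\sum_{n\ge1}b_nz^n\quad\text{near } 0. \tag{3}$$

It is analytic and smaller than one on $[0,R)$. Its derivative is proportional to the overdispersion coefficient:

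$$\frac{\sigma^2(\theta)-\mu(\theta)}{\mu(\theta)^2}=\frac{B'(\theta)}{a_1}=\sum_{n\ge0}c_n\theta^n,\qquad c_n=\frac{(n+1)b_{n+1}}{a_1}. \tag{4}$$

We write $U=1/(1-B)$ and adopt the convention $b_0=1$, although $B$ has no constant term.

## 3 Existence of the operator

### 3.1 Families with an admissible member

A necessary condition comes from autocorrelations close to one. In this limit $F$ is approximated by a continuous-time branching process, as in [5].

**Proposition 3.1.** *Suppose that $F_{\theta,\rho}$ is a pgf for a sequence of values $\rho\downarrow0$. Then*

$$0\le\theta b_{n+1}\le b_n\qquad\text{for all }n\ge0, \tag{5}$$

*and the series $B$ converges for $|z|<R$.*

*Proof.* At $\rho=0$ we have $F(s)=s$, and Eq. (2) gives

$$\partial_\rho F\big|_{\rho=0}=(1-s)\{1-B(\theta s)\}.$$

Put $\beta_n=b_n\theta^n$. For $n\ge1$, the coefficient $f_{n+1}$ vanishes at $\rho=0$ and has derivative $\beta_n-\beta_{n+1}$ there. Hence $(\beta_n)_{n\ge1}$ is nonincreasing, so it is eventually of one sign.

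By Pringsheim's theorem, applied to $B$ or $-B$, the series converges for $|z|<R$. Therefore $\beta_n\to0$, and all $\beta_n$ are nonnegative. Finally, $\beta_1\le B(\theta)<1$. ∎

Condition (5) comes from a first-order expansion at one end of the range of $\rho$. The next result shows that, up to a constant factor, it controls all coefficients over the whole range. It is proved in Appendix A.

**Proposition 3.2.** *If $\theta>0$ and $0\le10\,\theta b_{n+1}\le b_n$ for all $n\ge0$, then $\theta<R$ and $\theta$ is admissible.*

**Proposition 3.3.** *If $\theta$ is admissible, so is every $\theta'\in(0,\theta)$.*

*Proof.* Fix $\rho$. For $0<t\le\rho\theta$, define $h(t,z)=t+\sum_{n\ge1}h_n(t)z^n$ by

$$K(h)=K(t)+K(z)-K(\rho z).$$

Then $h(\rho\theta',\theta's)=\theta'F_{\theta',\rho}(s)$ for $\theta'\le\theta$. In particular, $h_n(\rho\theta)\ge0$.

Differentiation gives $\partial_th=U(t)\{1-B(h)\}$. Since $U'=B'U^2$, comparing coefficients yields

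$$\frac{d}{dt}\{U(t)h_n(t)\}=-U(t)^2\sum_{k=2}^n\frac{B^{(k)}(t)}{k!}\,[z^n](h-t)^k.$$

The sum involves only $h_1,\dots,h_{n-1}$, and $B^{(k)}(t)\ge0$ by Proposition 3.1. By induction on $n$, each $Uh_n$ is nonincreasing in $t$, and hence nonnegative for $t\le\rho\theta$. Lemma 2.1 completes the proof. ∎

Let $\theta_*$ be the supremum of the positive $\theta$ satisfying (5), with $\theta_*=0$ if there are none. When all $b_n$ are positive, $\theta_*=\inf_{n\ge0}b_n/b_{n+1}$.

**Theorem 3.4.** *For every power series family, the set of admissible values is $(0,\theta_c]\cap(0,R)$ for some $\theta_c\in[0,R]$, and*

$$\frac{\theta_*}{10}\le\theta_c\le\theta_*.$$

*In particular, the family has an admissible member if and only if the coefficients in Eq. (4) satisfy, for some $M>0$,*

$$0\le c_{n+1}\le Mc_n\qquad\text{for all }n\ge0. \tag{6}$$

*Proof.* By Proposition 3.3, the admissible set is empty or is an interval starting at zero. It is closed in $(0,R)$ by Lemma 2.1 and the continuity of the $f_n$. The bounds are Propositions 3.1 and 3.2. Since $1\le(n+2)/(n+1)\le2$, condition (6) is equivalent to $\theta_*>0$. ∎

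**Remark 1.** The theorem also lists the families. Any $a_1>0$ and any sequence satisfying (5) for some $\theta>0$ define one, through

$$A(z)=\exp\Big\{a_1\int_0^z\frac{dx}{1-B(x)}\Big\}.$$

All their members are compound Poisson. Replacing $A$ by $A^r$, $r>0$, multiplies the mean by $r$ and leaves $F$ unchanged. Thus the restriction on $\theta$ limits the index of dispersion, but not the mean.

### 3.2 Families in which every member is admissible

The index of dispersion $I_d=\sigma^2/\mu$ equals $1$ for the Poisson family and $1/(1-\theta)$ for the geometric family. Mixing such functions preserves admissibility on the whole parameter space.

**Theorem 3.5.** *Suppose that, for some probability measure $\tau$ on $[0,1/R]$,*

$$I_d(\theta)=\int\frac{\tau(dt)}{1-t\theta},\qquad0<\theta<R. \tag{7}$$

*Then every $\theta\in(0,R)$ is admissible. Moreover, the sequence $\{P(G=n)\}_{n\ge1}$ is completely monotone.*

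The proof, given in Appendix A, is geometric. Since $I_d=\theta\mu'/\mu$, condition (7) says that $\mu$ is, after normalization, universally starlike in the sense of [14].

We need two facts about Pick functions, that is, analytic functions on the upper half-plane $\mathbb H$ with nonnegative imaginary part. Such a function is *analytic on an interval* if it continues analytically across it with real values.

**Lemma 3.6** ([15], Theorem 1 and Corollary 1). *Let $f$ be a Pick function.*

*(i) If $f$ is analytic on $(-\infty,1)$, its Taylor coefficients $(f_n)_{n\ge1}$ form a completely monotone sequence. In particular, they are nonnegative.*

*(ii) If $f$ is analytic and nonnegative on $(-\infty,R)$ and $f(0)=1$, then $f$ has a representation of the form (7).*

## 4 Application to count distributions

We begin with two families in which every marginal can be combined with every autocorrelation.

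**Example 4.1** (Poisson–Tweedie [16]). Let $K(z)=\lambda\{1-(1-z)^\gamma\}$, with $\lambda>0$ and $0<\gamma<1$. The case $\gamma=1/2$ is the Poisson–inverse Gaussian family. Here

$$I_d(\theta)=\gamma+\frac{1-\gamma}{1-\theta},$$

so Theorem 3.5 applies. For all $0<\eta<\theta<1$, the marginal $\mathrm{PS}(\theta)$ and the innovation $\mathrm{PS}(\eta)$ are linked by the operator with

$$\Psi_G(s)=\frac1\theta\Big[1-\big\{(1-\theta s)^\gamma+(1-\eta)^\gamma-(1-\eta s)^\gamma\big\}^{1/\gamma}\Big].$$

**Example 4.2** (Generalized Poisson [17]). Let $a_n=\lambda(\lambda+n)^{n-1}/n!$, with $\lambda>0$. Then $K=\lambda T$, where $T=ze^T$ is the tree function, $R=1/e$ and $I_d=(1-T)^{-2}$.

The function $T$ is analytic off $[1/e,\infty)$. It is real and smaller than one on $(-\infty,1/e)$, and it maps $\mathbb H$ into $\{\operatorname{Im}w>0,\ \operatorname{Re}w<1\}$ [18]. Hence $I_d$ satisfies the hypotheses of Lemma 3.6(ii), and Theorem 3.5 applies. For all $0<\eta<\theta<1/e$, the operator has

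$$\Psi_G(s)=\theta^{-1}we^{-w},\qquad w=T(\theta s)+T(\eta)-T(\eta s).$$

Many other familiar families are ruled out.

**Example 4.3** (No admissible member). Suppose $R=\infty$ and some $\theta$ is admissible. By Proposition 3.1, $B$ is entire, has nonnegative coefficients and is smaller than one on $[0,\infty)$. So $B=0$ and the family is Poisson.

This excludes the binomial, Hermite and Neyman type A families, and every other non-Poisson family with $R=\infty$. The Pólya–Aeppli family $K(z)=\lambda z/(1-z)$ is also excluded, because $B(z)=2z-z^2$. In these cases Proposition 3.1 shows more: for each marginal, the operator fails to exist for all $\alpha$ sufficiently close to one.

The last two examples concern the bounds in Theorem 3.4.

**Example 4.4** (Zero-modified geometric). Let $A(z)=(1+az)/(1-z)$, with $-1<a<1$. Then $B(z)=(1-a)z+az^2$. Under zero inflation ($a<0$), no member is admissible.

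Under zero deflation ($a>0$), put $\beta_1=(1-a)\theta$ and $\beta_2=a\theta^2$. Solving Eq. (2) gives

$$F(s)=\rho+\frac{(1-\rho)(1-\beta_1\rho-\beta_2\rho^2)\,s}{1-\rho(\beta_1-\beta_2+\beta_2\rho)s-\beta_2\rho s^2}.$$

This has nonnegative coefficients when $\beta_2\le\beta_1$, a condition that is necessary by (5). Thus $\theta_c=\min\{1,(1-a)/a\}$. For $a>1/2$ we get $\theta_c=\theta_*<R$, so the upper bound is attained.

**Example 4.5** (Delaporte). Let $A(z)=e^{\lambda z}(1-z)^{-r}$ and $p=\lambda/(\lambda+r)$. Then $b_n=(1-p)p^{n-1}$ for $n\ge1$, and $\theta_*=1/p$ when $p\ge1/2$. For any family, differentiating Eq. (2) twice gives

$$\frac{2f_2}{f_1}=\theta\{(1+\rho)b_1-(1-\rho)B'(\rho\theta)\}.$$

Here the right side has the sign of $(1+\rho)(1-p\theta\rho)^2-(1-\rho)$. At $\rho=1/\sqrt2$ this is negative whenever $p\theta>2\sqrt2-2$. For $p$ close to one, it follows that $\theta_c\le(2\sqrt2-2)\theta_*<R$.

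**Remark 2.** Thus (5) alone does not imply admissibility. The best universal constant in place of $1/10$ lies between $1/10$ and $2\sqrt2-2\approx0.83$. We have not determined this constant, nor the exact value of $\theta_c$ for a general family.

## 5 Time-reversibility

The next statement is a special case of the classification of reversible infinitely divisible Markov chains by Wolpert and Brown [19]. We include the short calculation, which follows theirs.

**Proposition 5.1.** *Let $\theta$ be admissible and $0<\rho<1$. If the corresponding stationary process is time-reversible, the family is Poisson or negative binomial.*

*Proof.* Replacing $A(z)$ by $A(\theta z)$, we may take $\theta=1$. The joint pgf of $(X_{t-1},X_t)$ is $\Psi_X(uF(s))\Psi_\varepsilon(s)$. Its symmetry means that

$$K(uF(s))-K(\rho u)=K(sF(u))-K(\rho s).$$

One derivative at $u=0$ gives $F(s)=\rho+f_1sU(\rho s)$, so $f_2=f_1b_1\rho$. Two derivatives give

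$$b_1\{F(s)^2-\rho^2\}=f_1^2s^2U'(\rho s)+2f_2sU(\rho s).$$

Since $f_1>0$, substitution yields $U'=b_1U^2$, that is, $B(z)=b_1z$. By (5), $b_1\ge0$, and these are the two stated families. ∎

Consequently, every process in Examples 4.1 and 4.2 has its marginal and innovation distributions in one family and is not time-reversible. This disproves the conjecture in [11]. It fails even for families in which, as in the geometric one, every marginal and every autocorrelation are available.

## Appendix A Proofs of the main results

In both proofs we replace $A(z)$ by $A(\theta z)$, so that $\theta=1$. Eq. (2) becomes

$$K(F)=K(s)+K(\rho)-K(\rho s). \tag{8}$$

### Proof of Proposition 3.2

After rescaling, the hypothesis is $0\le b_{n+1}\le b_n/10$ for all $n\ge0$. Thus $B$ converges on $[0,5)$ and is smaller than one there, which gives $R\ge5$. Also $B(1)\le1/9$, so

$$1\le U(\rho)\le\tfrac98,\qquad0\le\rho<1.$$

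Below, a subscript $n$ denotes the coefficient of $s^n$, and $\preceq$ denotes coefficientwise inequality.

**Notation and identities.** Put $\widetilde B(s)=B(\rho s)$, $\widetilde U(s)=U(\rho s)$ and

$$\Delta=\frac{B-\widetilde B}{1-\rho}=\sum_{n\ge1}b_n(1+\rho+\dots+\rho^{n-1})s^n.$$

These series have nonnegative coefficients, and

$$B\preceq\Delta,\qquad\widetilde B\preceq\rho\Delta,\qquad\Delta\preceq\frac{s}{10}+\frac{1+\rho}{10}\,s\Delta. \tag{9}$$

Define

$$V=1-B(F),\qquad Q=UV,\qquad H=\widetilde UQ,\qquad Z=\Delta H.$$

Then

$$Q=V+BQ,\qquad H=Q+\widetilde BH,\qquad(U-\widetilde U)V=(1-\rho)Z. \tag{10}$$

Differentiating Eq. (8) gives $\partial_sF=(U-\rho\widetilde U)V$ and $\partial_\rho F=\{U(\rho)-s\widetilde U\}V$. Together with Eq. (10), these imply

$$\partial_sF=(1-\rho)(Q+\rho Z), \tag{11}$$

$$\partial_\rho F+\frac{s}{1-\rho}\,\partial_sF=sZ+U(\rho)V, \tag{12}$$

$$\partial_\rho\log Q=\{s\widetilde U-U(\rho)\}B'(F)=:Y. \tag{13}$$

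At $\rho=0$ we have $F=s$ and $Q=1$.

We prove by induction on $m\ge1$ that

$$Q_0,\dots,Q_{m-1}\ge0\qquad\text{for all }\rho\in[0,1).$$

This holds for $m=1$, because $Q_0=1-B(\rho)>0$. Assume that it holds for a given $m$.

**Step 1: signs.** We have $H_n\ge Q_n\ge0$ for $n\le m-1$. Since $\Delta_0=0$, it follows from (9) that $0\le(BQ)_n\le Z_n$ for $n\le m$.

By Eq. (11), $f_1,\dots,f_m\ge0$. Expanding $B$ about $f_0=\rho$ then gives

$$V_n\le0,\qquad1\le n\le m. \tag{14}$$

Now $Q_n-V_n=(BQ)_n\le Z_n$, and both $Q_n$ and $-V_n$ are nonnegative for $1\le n\le m-1$. Hence

$$0\le Q_n\le Z_n,\qquad0\le-V_n\le Z_n,\qquad1\le n\le m-1. \tag{15}$$

**Step 2: decay of $Z$.** Let $1\le n\le m-1$. By (9), (10) and (15),

$$H_n\le Q_n+\rho Z_n\le(1+\rho)Z_n.$$

Multiplying the last inequality in (9) by $H$ gives

$$Z_{n+1}\le\frac{H_n}{10}+\frac{1+\rho}{10}Z_n\le\frac{1+\rho}{5}Z_n. \tag{16}$$

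**Step 3: decay of $F$.** Put $\kappa=\kappa(\rho)=4(1+\rho)/11$. We claim that

$$f_{n+1}\le\kappa f_n,\qquad1\le n\le m-1. \tag{17}$$

For $n=1$, we have $f_1=(1-\rho)Q_0$ and $Z_1=b_1Q_0$. Eqs. (11) and (15) give

$$2f_2\le(1-\rho)(1+\rho)Z_1=(1+\rho)b_1f_1,$$

which suffices.

For $n\ge2$, set $S_n=Z_{n-1}+U(\rho)V_n$. Since $f_n$ vanishes at $\rho=0$, Eq. (12) integrates to

$$f_n(\rho)=\int_0^\rho\Big(\frac{1-\rho}{1-r}\Big)^nS_n(r)\,dr. \tag{18}$$

For $2\le n\le m-1$, inequalities (15) and (16) give

$$S_n\ge Z_{n-1}-\tfrac98Z_n\ge\big(1-\tfrac98\cdot\tfrac25\big)Z_{n-1}=\tfrac{11}{20}Z_{n-1}\ge0.$$

By (14) and (16),

$$S_{n+1}\le Z_n\le\frac{1+\rho}{5}Z_{n-1}\le\kappa S_n.$$

The function $\kappa$ is increasing, and $(1-\rho)/(1-r)\le1$ in Eq. (18). This proves (17).

**Step 4: decay of $B'(F)$.** Put $\Gamma=F-\rho$ and

$$D=B'(F)=\sum_{k\ge0}\gamma_k\Gamma^k,\qquad\gamma_k=\frac{B^{(k+1)}(\rho)}{k!}\ge0.$$

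The hypothesis implies $B'(z)\preceq b_1+zB'(z)/5$. Substituting $z=\rho+x$ gives $\gamma_{k+1}\le(\rho\gamma_{k+1}+\gamma_k)/5$, and hence $\gamma_{k+1}\le\gamma_k/4$.

Write $D=\gamma_0+\Gamma E$, where $E=\sum_{k\ge0}\gamma_{k+1}\Gamma^k$. Up to degree $m$, we have

$$0\preceq E\preceq\tfrac14D,\qquad\Gamma E\preceq D,\qquad0\preceq\Gamma\preceq(1-\rho)s+\kappa s\Gamma.$$

The last bound uses (17) and $f_1\le1-\rho$. Multiplying it by $E$ gives

$$0\le D_n\le\Big(\frac{1-\rho}{4}+\frac{4(1+\rho)}{11}\Big)D_{n-1}\le\tfrac8{11}D_{n-1},\qquad1\le n\le m.$$

**Step 5: closing the induction.** Since $1\preceq\widetilde U$, for $1\le n\le m$ we obtain

$$Y_n\ge D_{n-1}-U(\rho)D_n\ge\big(1-\tfrac98\cdot\tfrac8{11}\big)D_{n-1}\ge0.$$

By Eq. (13), $Q=\exp\{\int_0^\rho Y\,dr\}$. The exponent has a real constant term and nonnegative coefficients in degrees $1,\dots,m$. Therefore $Q_m\ge0$.

The induction is complete. Step 1 now gives $f_n\ge0$ for all $n$, and Lemma 2.1 shows that $F$ is a pgf. ∎

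### Proof of Theorem 3.5

Fix $\rho\in(0,1)$. After rescaling, $\tau$ is supported on a compact interval $[0,t_0]$ with $t_0<1$. Since $I_d(z)=1+zK''(z)/K'(z)$, condition (7) is equivalent to

$$K'(z)=a_1\exp\Big\{-\int\log(1-tz)\,\tau(dt)\Big\}.$$

Every probability measure on $[0,t_0]$ defines a power series family through this formula. Each $f_n$ is continuous under weak convergence of $\tau$, and complete monotonicity is preserved by termwise limits. We may therefore assume that $\tau$ has finite support and an atom at zero. Then

$$K'(z)=a_1\prod_{j=1}^N(1-z/x_j)^{-\tau_j},\qquad1<x_1<\dots<x_N,\quad\tau_j>0,\quad\sum_j\tau_j<1.$$

**Step 1: the image of $K$.** This is a Schwarz–Christoffel formula. On the real line, $\arg K'(x)=\pi\sum_{x_j<x}\tau_j$ is nondecreasing, with values in $[0,\pi)$. Hence $K$ maps $\mathbb H$ conformally onto an unbounded convex polygon $\Omega\subset\mathbb H$, and it extends to a homeomorphism of the closures. It maps $(-\infty,1]$ onto the boundary ray $(-\infty,K(1)]$.

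For $z\in\mathbb H$, the argument of $zK'(z)$ is a convex combination of the arguments of $z$ and of the numbers $z/(1-z/x_j)$. All of these lie in $(0,\pi)$. Thus $\operatorname{Im}K(rs)$ is strictly increasing in $r\ge0$ for $s\in\mathbb H$. Setting

$$u(s)=K(s)-K(1),\qquad v(s)=K(\rho s)-K(\rho),$$

we obtain

$$0<\operatorname{Im}v(s)<\operatorname{Im}u(s),\qquad s\in\mathbb H. \tag{19}$$

**Step 2: comparison of arguments.** We show that

$$\arg v(s)\le\arg u(s),\qquad s\in\mathbb H. \tag{20}$$

Both sides are bounded harmonic functions and extend continuously to $\mathbb R\setminus\{1\}$. By Lindelöf's maximum principle, it suffices to check (20) there. For $x<1$, both sides equal $\pi$.

For real $x<y$, let $\vartheta(x,y)=\arg\int_x^yK'$. Since $\arg K'$ is nondecreasing with values in $[0,\pi)$, we have

$$\vartheta(x,y)\le\vartheta(x,y')\le\vartheta(y,y')\qquad\text{for }x<y<y'.$$

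For $x>1$, it follows that

$$\arg v(x)=\vartheta(\rho,\rho x)\le\vartheta(\rho,x)\le\vartheta(1,x)=\arg u(x).$$

**Step 3: $F$ is a Pick function.** Let $s\in\mathbb H$. By (19) and (20), we can write $v(s)=\lambda\{u(s)+r\}$ with $0<\lambda<1$ and $r\ge0$. The right side of Eq. (8) is therefore

$$w(s)=K(s)-v(s)=(1-\lambda)K(s)+\lambda\{K(1)-r\}.$$

This is a proper convex combination of an interior point and a boundary point of $\Omega$, so it lies in $\Omega$. Hence $K^{-1}\circ w$ is an analytic map of $\mathbb H$ into itself.

On $(-\infty,1]$, the function $xK'(x)$ has derivative $K'(x)I_d(x)>0$. Therefore $w'(x)=K'(x)-\rho K'(\rho x)>0$ on this interval, and $w(x)<w(1)=K(1)$ for $x<1$. It follows that $K^{-1}\circ w$ continues analytically across $(-\infty,1)$ with real values. It agrees with $F$ on $[0,1)$.

By Lemma 3.6(i), the sequence $(f_n)_{n\ge1}$ is completely monotone. Lemma 2.1 completes the proof. ∎
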